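# Stochastic Control with Spectral Risk Constraints in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dynamic program of Chow and Pavone for control under a time-consistent risk constraint assigns a threshold to every successor state. Its grid version therefore takes time exponential in the number of states. We show that this can be avoided for every spectral one-step risk measure. Consider a finite-horizon, finite Markov decision process with stage costs in $[0,1]$, one risk constraint, and deterministic history-dependent policies. We compute a policy that exceeds both the optimal cost and the risk threshold by at most $\varepsilon$. The running time is quasi-polynomial in the numbers of states and actions, the horizon, $1/\varepsilon$, and the reciprocal of the smallest nonzero transition probability. For Hölder continuous distortions the last parameter can be dropped, and a randomized version is polynomial in the numbers of states and actions. Spectral measures are the coherent measures that are law invariant and comonotone additive. When the measure is given by an evaluation oracle, we prove that neither axiom can be omitted.

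## I. Introduction

Many planning problems ask for the least expected cost subject to a bound on risk. To keep risk preferences consistent over time, risk is evaluated by composing a coherent one-step measure across stages [3]. Chow and Pavone [2] solved the resulting control problem by a Bellman recursion whose state includes the remaining risk threshold. In [1] they placed the thresholds on a uniform grid. One Bellman step then searches over a grid point for each successor state, which is exponential in the number of states. They identified this curse of dimensionality as the main limitation of the method.

The purpose of this paper is to determine which axioms on the risk measure allow the curse to be removed. Several special cases are understood. McMahan [4], [5] gave polynomial approximation schemes for criteria that can be accumulated one successor at a time, including expectation and almost-sure constraints. A general spectral measure instead depends on the ranking of all successors. It is usually treated by approximating its spectrum with a step function, as in [6]. One may then enumerate a threshold for each step, but this takes time exponential in a power of the inverse accuracy.

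Combinatorial optimization offers two related results. Alemán Espinosa, Ibrahimpur and Swamy [7] gave a fully polynomial scheme for knapsack with an ordered-norm budget. This corresponds to one Bellman step with equally likely successors, each with two options, one of which has zero risk. The closely related problem of selecting intervals under nonlinear coverage rewards has approximation schemes that are exponential in the inverse accuracy [8].

Our setting is that of [1]: state set $S$, action set $U$, horizon $N$, one risk constraint, and deterministic history-dependent policies. We take stage costs in $[0,1]$ and allow an additive error $\varepsilon$ in both cost and risk. Let $Q_{\min}$ be the smallest nonzero transition probability, and put $I=|S||U|N/(\varepsilon Q_{\min})$. We prove three results.

1. For **every spectral measure**, the problem can be solved in time $\exp((\log I)^{O(1)})$. For a Hölder continuous distortion, randomized time $(|S||U|)^{O(1)}\exp((\log(N/\varepsilon))^{O(1)})$ suffices (Theorem III.9).
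2. With **law invariance alone**, the worst-case number of risk evaluations is exponential in $\varepsilon^{-1/2}$, already for $N=2$. For fixed $N$ this exponent is tight up to a factor $O(\log^2 I)$ (Theorem IV.1 and Proposition IV.2).
3. With **comonotone additivity alone**, the worst-case number of evaluations is exponential in $|S|$, even for $N=2$ and constant $\varepsilon$ (Theorem IV.1).

To our knowledge, the first result is the first algorithm for arbitrary spectra that avoids exponential dependence on the number of states, the horizon and the inverse accuracy simultaneously. The exponent of the logarithm is large, so the result concerns complexity and is not a practical method.

The core of the proof is an exact quasi-polynomial algorithm for the discretized Bellman step. It splits the risk axis into blocks and repeatedly improves an assignment of successor states to blocks. One ingredient is a short, nonlinear substitute for the Lagrange multiplier of the cost budget. We obtain it by adapting a halving argument of Alon, Hanneke, Holzman and Moran [9] from learning theory.

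Section II fixes the model. Section III gives the algorithm and its analysis. Section IV treats measures that are not spectral, and Section V concludes.

## II. Preliminaries

### A. Notation

A quantity is *quasi-polynomial* in $t$ if it is at most $\exp((\log t)^{O(1)})$. Running times count arithmetic operations, comparisons, roundings, and exact evaluations of the one-step risk measure. Throughout, $0<\varepsilon\le 1/4$.

### B. Markov decision processes with dynamic risk constraints

The process has finite state and action sets $S$ and $U$, admissible actions $U(x)\subseteq U$, a kernel $Q(\cdot\mid x,u)$, and stage costs $c,d:S\times U\to[0,1]$. The one-step risk measure $\rho$ is *coherent*: it is monotone, convex and positively homogeneous, and $\rho(Z+a)=\rho(Z)+a$ for constants $a$.

A policy $\pi$ from state $x$ at stage $k$ consists of an action $u\in U(x)$ and a continuation policy $\pi_{x'}$ for each successor $x'$. Its cost and risk vanish at stage $N$. For $k<N$, with $x'\sim Q(\cdot\mid x,u)$, they are

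$$
J_k^\pi(x)=c(x,u)+\mathbb E\,J_{k+1}^{\pi_{x'}}(x'),\qquad
R_k^\pi(x)=d(x,u)+\rho\big(R_{k+1}^{\pi_{x'}}(x')\big).
$$

> **Problem $\mathcal{OPT}$.** Given $x_0$ and $r_0$, find $V_0(x_0,r_0)=\min\{J_0^\pi(x_0):R_0^\pi(x_0)\le r_0\}$.

An *$\varepsilon$-solution* of a feasible instance is a policy with

$$
J_0^\pi(x_0)\le V_0(x_0,r_0)+\varepsilon,\qquad R_0^\pi(x_0)\le r_0+\varepsilon .
$$

**Remark II.1.** A threshold grid needs slack in the threshold. There are finitely many policies, so $V_0(x_0,\cdot)$ is a step function. Take one state, $N=1$, and actions with $(c,d)=(1,0),(0,\theta),(0,1)$, where $0<\theta<1$. Rounding down to any grid that misses $\theta$ gives error $1$ at $r_0=\theta$. Thus the Lipschitz estimate and the uniform error bound in [1, Lemma III.5 and Theorem III.8] do not hold as stated. We do not use them.

### C. Representation theorems

A risk measure is *law invariant* if it depends only on the distribution of its argument. It is *comonotone additive* if it is additive on nondecreasing functions of a common random variable. We use the following standard facts [10], [11, Chapter 4], [12].

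**Theorem II.2.** In (a) and (b), $\rho$ is a coherent measure on the bounded random variables of a standard atomless probability space.

(a) The measure $\rho$ is law invariant and comonotone additive if and only if

$$
\rho(Z)=\int_0^\infty g(\mathbb P(Z>s))\,ds\qquad(Z\ge0)
$$

for a concave nondecreasing $g$ on $[0,1]$ with $g(0)=0$ and $g(1)=1$. We then call $\rho$ *spectral* and $g$ its *distortion*.

(b) The measure $\rho$ is law invariant if and only if it is a supremum of spectral measures. In that case $\rho(Z)\le\rho(Z')$ whenever $\mathbb E(Z-s)^+\le\mathbb E(Z'-s)^+$ for all $s$.

(c) Let $\nu$ be a monotone submodular set function on a finite set, with value $0$ on the empty set and $1$ on the whole set. Its Choquet integral, given for $Z\ge0$ by $\int_0^\infty\nu(Z>s)\,ds$, is coherent and comonotone additive.

## III. Dynamic programming with spectral risk updates

### A. Discretization of the Bellman step

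In the *one-step problem* we are given a distribution $Q$ on $S$, a bound $C$, and for each state a finite menu of pairs $(J,R)\in[0,1]^2$. Selecting one pair per state defines random variables $J$ and $R$. A *$\Delta$-solution* is a selection with $\mathbb EJ\le C+\Delta$ whose risk $\rho(R)$ exceeds by at most $\Delta$ the least risk among selections of expected cost at most $C$. If no selection meets the bound $C$, any answer is allowed.

**Lemma III.1.** Let $\Delta=\varepsilon/(2N^2)$. An $\varepsilon$-solution of $\mathcal{OPT}$ can be computed from $\Delta$-solutions of $O(N|S||U|/\Delta)$ one-step problems with menus of size $O(|U|/\Delta)$.

*Proof.* Working backwards, keep a list of policies for each stage and state. For each state–action pair and each multiple $C$ of $\Delta$ in $[0,1+\Delta)$, solve the one-step problem whose menus are the costs and risks in the next stage's lists, divided by $N$. Add the resulting policy to the current list, stored as an action and pointers to its continuations.

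By induction, every policy from stage $k$ is matched by a listed policy whose cost and risk are at most $2N\Delta(N-k)$ larger. Indeed, replace its continuations by their listed matches. By monotonicity and translation invariance, this adds at most the error of stage $k+1$. Rounding the expected cost up to the grid and taking a $\Delta$-solution adds at most $2N\Delta$.

Finally, output the cheapest listed policy at $(0,x_0)$ whose risk is at most $r_0+\varepsilon$. ∎

We reduce the spectral one-step problem to the following integer problem.

> **Chain problem.** There are *sites* $t=1,\dots,m$ with integer charges $b_t$, and *levels* $0,\dots,m$. Site $t$ lies between levels $t-1$ and $t$. Each *item* $i$ has a positive integer mass $p_i$ and a menu of options. An option $o$ has a level $\ell(o)$, an integer weight $w(o)$ and an integer charge $a(o)$.
>
> A *configuration* $z=(y,(o_i))$ consists of $y\in\{0,1\}^m$ and one option per item. It is *balanced* if $\sum_i w(o_i)$ equals a given budget. Writing $\phi_y(\ell)=\sum_{t\le\ell}y_t$, minimize over balanced configurations the energy
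> $$\mathcal E(z)=\sum_t b_ty_t+\sum_i\big[a(o_i)+p_i\,\phi_y(\ell(o_i))\big].$$

The problem has *size* $n$ if $n$ bounds $m$, the total number of options, and the absolute values of all masses, weights and charges.

**Lemma III.2.** Let $\rho$ be spectral and let $1/\delta$ be an integer. Let $\zeta\in(0,1]$ be such that either $g(\zeta)\le\delta$ or every nonzero $Q(x)$ is at least $\zeta$. Then an $O(\delta)$-solution of the one-step problem can be obtained from exact solutions of chain problems. Their number and size are polynomial in $|S|$, the menu sizes, $1/\delta$ and $1/\zeta$.

*Proof.* Put $\tilde g(s)=\min\{g(s),s/\zeta\}$, extended by $1$ for $s>1$. This function is concave and $1/\zeta$-Lipschitz. At the probability of any event it differs from $g$ by at most $\delta$. Round each menu risk up to a value $\delta r$ with $r\in\{0,\dots,1/\delta\}$.

Let $A=\lceil|S|/(\zeta\delta)\rceil$ and $A'=2A/\delta$. Each state of positive probability becomes an item of mass $\lceil AQ(x)\rceil$. The total mass is at most $2A$. If $M_s$ is the mass of the items whose selected option has $r\ge s$, then

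$$
\rho(R)=\delta\sum_{s=1}^{1/\delta}\tilde g(M_s/A)+O(\delta).
$$

The integers $\iota_u=\lceil A'(\tilde g(u/A)-\tilde g((u-1)/A))\rceil$, for $1\le u\le2A$, are nonnegative and nonincreasing. Put $\tau_v=\#\{u:\iota_u\ge v\}$ for $1\le v\le\iota_1$. Then

$$
\sum_v\min\{M_s,\tau_v\}=\sum_{u\le M_s}\iota_u=A'\big(\tilde g(M_s/A)+O(\delta)\big).
$$

Create a site $(s,v)$ of charge $-\tau_v$ for each $s$ and $v$, and order the sites by $s$. Give an option of rounded risk $\delta r$ the level $r\iota_1$ and charge $0$. We have $\min\{M_s,\tau_v\}=\tau_v+\min_{y\in\{0,1\}}y(M_s-\tau_v)$. Hence the energy of a selection, minimized over $y$, is a constant plus $(A'/\delta)(\rho(R)+O(\delta))$.

Give an option of cost $J$ at state $x$ the weight $\lfloor |S|Q(x)J/\delta\rfloor$. Solve the chain problem for every attainable budget up to $|S|C/\delta$, and keep the best answer. This covers every selection with $\mathbb EJ\le C$, and only selections with $\mathbb EJ\le C+\delta$. ∎

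### B. A recursive algorithm for the chain problem

The chain problem would split if we knew $\phi_y$ at a few levels, and also knew between which of these levels each item lies in an optimum. We can afford to guess the first piece of information but not the second. The algorithm therefore assigns items to blocks tentatively, prices misplaced items pessimistically, and solves the blocks recursively. It then uses the result to improve the assignment.

Fix the size $n$, taken larger than a suitable absolute constant. All implied constants in Sections III-B and III-C are absolute. Put $\Lambda=\lceil\log_2n\rceil$ and

$$
k_1=4\Lambda,\quad k_2=50\Lambda^2,\quad K=\Lambda^{13},\quad L=\Lambda^{15},\quad\kappa=\Lambda^{21},\quad M=\Lambda^{23},\quad q=\Lambda^{25}.
$$

**Counting constraints.** Recursive instances also carry constraints of the form $\sum_{t\in A}y_t=n_A$. These define a polytope $Y\subseteq[0,1]^m$. A balanced configuration is *feasible* if $y\in Y$.

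Let $\mathrm{opt}$ be the least energy of a feasible configuration. Let $\mathrm{lb}$ be the least expected energy of a random balanced configuration with $\mathbb Ey\in Y$. The gap $\eta=\mathrm{opt}-\mathrm{lb}$ is nonnegative, and it is zero when there are no counting constraints.

Every instance in the recursion will have $\Lambda^{O(1)}$ counting constraints and option charges of absolute value $O(\Lambda n^2)$. Its other data remain bounded by $n$. We verify this in Theorem III.8.

**The guarantee.** The procedure receives an instance, a vector $\bar y\in\{0,1\}^m$ and a radius $H\le n$. It is promised that some optimum $z^*=(y^*,(o_i^*))$ satisfies $\|y^*-\bar y\|_1\le H$. It will return a feasible $z$ with

$$
\mathcal E(z)\le\mathrm{opt}+\gamma(H)\,\eta,\qquad\gamma(H)=\frac{\log_2\max\{H,1\}}{\Lambda}\le1. \tag{1}
$$

Write $\ell_i^*=\ell(o_i^*)$. To *guess* an object means to try all its possible values. The procedure returns the best feasible configuration that it encounters, and the analysis follows the correct guesses.

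**Cells.** First guess the exact distance, so that $H=\|y^*-\bar y\|_1$. If $H<(Lq)^2$, enumerate all $y$ within distance $H$ of $\bar y$ and optimize the options by the knapsack dynamic program. This finds an optimum.

Otherwise put $\lambda=\lfloor H/(Lq)\rfloor$, so that $\lambda\ge Lq$ and $Lq\lambda\ge H/2$. Guess a partition of the sites into $Lq$ consecutive *cells* and a remainder. Each cell contains exactly $\lambda$ disagreements between $\bar y$ and $y^*$, and the remainder contains fewer than $\lambda$.

To *calibrate* an interval $A$ against a binary vector $y^0$, guess the sums of $y^*$ over $A\cap\{y^0=0\}$ and $A\cap\{y^0=1\}$, and impose them as counting constraints. Every $y\in[0,1]^m$ that satisfies them has the same sum on $A$ as $y^*$, and the same $\ell_1$ distance from $y^0$ on $A$. So two such vectors differ on $A$ by at most twice that distance.

Calibrate all cells and the remainder against $\bar y$. Any two vectors $y,y'$ that satisfy these constraints differ by at most $2\lambda$ on each of these intervals and have equal sums there. Hence

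$$
|\phi_y(\ell)-\phi_{y'}(\ell)|\le\lambda\quad\text{for all }\ell. \tag{2}
$$

**Plans.** Divide the cells into $L$ runs of $q$ consecutive cells. A *plan* consists of the following data.

- A set $\mathcal J\subseteq\{1,\dots,L\}$ and, for each $j\in\mathcal J$, a *block* of levels $B_j=[\alpha_j,\beta_j]$ whose sites $T_j=(\alpha_j,\beta_j]$ lie in run $j$. The endpoints of blocks are called *walls*. Let $T_0$ be the set of remaining sites, and let $B_0$ be the set of levels that are not interior to any block.
- A partition of the items into groups $G_j$, for $j\in\mathcal J\cup\{0\}$. We write $j(i)$ for the group of item $i$.
- A reference vector $y^0\in\{0,1\}^m$.

A plan is *admissible* if $|\mathcal J|\ge L/2$ and each block contains at least $q/2$ whole cells.

For binary $y$, let $D_y(\ell,\ell')$ be the number of sites between $\ell$ and $\ell'$ at which $y$ and $y^*$ differ. Put

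$$
e_j^y(\ell)=\min\{\lambda,D_y(\ell,B_j)\}.
$$

The *error* of the plan is the integer

$$
\Omega=\sum_i p_i\,e_{j(i)}^{y^0}(\ell_i^*),
$$

and we write $\Xi=\Omega+\eta$. The initial plan uses the $L$ full runs as blocks, puts every item in $G_0$, and has $y^0=\bar y$. Its error is at most $n^3$.

**Lemma III.3.** Suppose that (1) holds for radii at most $7H/8$. Given an admissible plan, $\Lambda^{O(1)}$ guessed bits and at most $L+1$ calls of radius $7H/8$ produce a feasible $z=(y,(o_i))$ with the following properties, where $\ell_i=\ell(o_i)$.

(a) $\mathcal E(z)\le\mathrm{opt}+\gamma(7H/8)\eta+24\Omega$.

(b) The vector $y$ satisfies the calibrations against $\bar y$, and $\phi_y=\phi_{y^*}$ at every wall. Each group has the same total weight in $z$ as in $z^*$.

(c) For $\mathcal U\subseteq\mathcal J$, let $z^{\mathcal U}$ agree with $z$ on $T_j$ and $G_j$ for $j\in\mathcal U$, and with $z^*$ elsewhere. Then $z^{\mathcal U}$ is feasible and $\mathcal E(z^{\mathcal U})\le\mathrm{opt}+O(\Xi)$.

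(d) $\sum_i p_i\big(e_{j(i)}^y(\ell_i)+e_{j(i)}^y(\ell_i^*)\big)=O(\Xi)$.

*Proof.* Fix $\phi_y$ at every wall to its guessed value under $y^*$. For each wall, each direction and each $s\in\{0,\dots,\Lambda+1\}$, guess the longest interval leaving the wall that contains at most $2^s-1$ disagreements between $y^0$ and $y^*$. Calibrate it against $y^0$.

Now split every constraint set, old or new, into its intersections with the sets $T_j$, and guess the sums of $y^*$ on the pieces. This gives a product polytope $Y'=\prod_jY_j\subseteq Y$ that contains $y^*$. Find a binary $y'\in Y'$ by dynamic programming over the vectors of counts.

Put $\hat e_j(\ell)=0$ for $\ell\in B_j$. Otherwise put $\hat e_j(\ell)=\min\{\lambda,2(2^s-1)\}$, where $s$ is the least index of one of the new intervals that leads from a wall in $B_j$ to $\ell$. This function is known to the algorithm, and

$$
e_j^y\le\hat e_j\le4e_j^{y^0}\qquad\text{for every binary }y\in Y'. \tag{3}
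$$

Let $\phi_y^j(\ell)=\sum_{t\le\ell,\,t\notin T_j}y_t$. If $\ell\in B_j$, this sum is constant on $Y'$. If $\ell\notin B_j$, it differs from $\phi_y(\ell)$ by a constant on $Y'$. The calibrations and (2) therefore give

$$
|\phi_y^j(\ell)-\phi_{y'}^j(\ell)|\le\hat e_j(\ell)\qquad\text{for every }y\in Y'. \tag{4}
$$

Subproblem $j$ has sites $T_j$, items $G_j$ and polytope $Y_j$. Its budget is the guessed weight of $G_j$ in $z^*$. An option of level $\ell$ receives the level $|T_j\cap[1,\ell]|$ and the additional charge $p_i(\phi_{y'}^j(\ell)+2\hat e_j(\ell))$.

Let $\tilde{\mathcal E}$ be the sum of the energies of the subproblems, and put $\hat e(z)=\sum_i p_i\hat e_{j(i)}(\ell(o_i))$. By (4), every configuration with $y\in Y'$ satisfies

$$
\mathcal E+\hat e\le\tilde{\mathcal E}\le\mathcal E+3\hat e. \tag{5}
$$

Since $\hat e(z^*)\le4\Omega$, we obtain $\sum_j\mathrm{opt}_j\le\tilde{\mathcal E}(z^*)\le\mathrm{opt}+12\Omega$.

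We also have $\sum_j\mathrm{lb}_j\ge\mathrm{lb}$. To see this, combine independent random configurations that attain the values $\mathrm{lb}_j$. The result is balanced and has $\mathbb Ey\in Y'$. The option of an item in $G_j$ is independent of the coordinates of $y$ outside $T_j$. Applying (4) to $\mathbb Ey$ thus gives $\mathbb E\mathcal E\le\mathbb E\tilde{\mathcal E}$.

On $Y_j$ the distance from $\bar y$ is constant. It is at most $q\lambda$ for a block, and at most $H-Lq\lambda/4$ for $j=0$. Both bounds are at most $7H/8$. Solve the subproblems recursively and combine the answers into $z$. By (1),

$$
\tilde{\mathcal E}(z)\le\mathrm{opt}+12\Omega+\gamma(7H/8)(\eta+12\Omega).
$$

This proves (a), and (b) holds by construction. Since $\mathcal E(z)\ge\mathrm{opt}$, inequality (5) gives $\hat e(z)=O(\Xi)$. Together with (3), this proves (d).

For (c), both $z^{\mathcal U}$ and the complementary combination of $z$ and $z^*$ are feasible. By (5), their energies sum to at most $\tilde{\mathcal E}(z)+\tilde{\mathcal E}(z^*)\le2\,\mathrm{opt}+O(\Xi)$. Each energy is at least $\mathrm{opt}$, which proves (c). ∎

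Call $z$ *regular* if $y$ and $y^*$ disagree at $\lambda/2$ or more sites of every cell. If $z$ is not regular, copying $y$ into $\bar y$ on an offending cell reduces the radius by at least $\lambda/2$. We next show that a regular $z$ yields a better plan.

### C. Error bound analysis

We begin with the substitute for a Lagrange multiplier. Let $\mathcal V$ be the set of integer vectors in $[-n^3,n^3]^2$. A list of vectors is *zero-sum-free* if no nonempty sublist sums to zero.

For a list $F$, call a set $A\subseteq\mathcal V$ *$F$-free* if appending its elements to $F$, with arbitrary signs, always gives a zero-sum-free list. Let $s(F)$ be the number of $F$-free sets. Writing $(F,v)$ for $F$ with $v$ appended, define

$$
\mathcal P(F)=\{v\in\mathcal V:s(F,v)>s(F)/2\}.
$$

The next proof adapts the counting of shattered sets in [9].

**Lemma III.4.** The set $\mathcal P(F)$ never contains both $v$ and $-v$. There is no zero-sum-free list $v_1,\dots,v_{k_2}$ in $\mathcal V$ with $v_r\notin\mathcal P(v_1,\dots,v_{r-1})$ for all $r$. For $|F|\le k_2$, the set $\mathcal P(F)$ is computable in time $2^{O(\Lambda^2)}$.

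*Proof.* A set that is free for $(F,v)$ or for $(F,-v)$ is $F$-free and does not contain $v$. If it is free for both, it stays $F$-free when $v$ is added. Hence $s(F,v)+s(F,-v)\le s(F)$, which proves the first claim.

A free set of size $t$ has distinct subset sums, so $2^t\le(2tn^3+1)^2$. Hence $t\le7\Lambda$ and $s(\varnothing)\le2^{49\Lambda^2}$. A list as in the second claim would halve $s$ at each of its $50\Lambda^2$ steps. But $s\ge1$ for a zero-sum-free list, because the empty set is free. This is a contradiction. The last claim follows by enumeration. ∎

Until the end of Lemma III.7, fix an admissible plan with $\Xi>0$ and a regular output $z$ of Lemma III.3. Write $D=D_y$ and $\psi=\phi_y-\phi_{y^*}$. The function $\psi$ vanishes at walls, satisfies $|\psi|\le\lambda$, and is $1$-Lipschitz for $D$. Each block has $D$-length between $q\lambda/4$ and $2q\lambda$.

Define the *depth* in block $j$ by $h_j(\ell)=\min\{D(\alpha_j,\ell),D(\ell,\beta_j)\}$ on $B_j$, and $h_j=0$ elsewhere.

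Call a level $c$ a *peak* if $\psi(\ell)-\psi(c)\le\frac12D(c,\ell)$ for all $\ell$. Every level $c_0$ has a peak within distance $4\lambda$. Indeed, any maximizer of $\psi-\frac12D(c_0,\cdot)$ is a peak by the triangle inequality, and comparison with $c_0$ bounds its distance.

For $i\in G_j$ with $j\in\mathcal J$, let $\bar\ell_i$ and $\bar\ell_i^*$ be the projections of $\ell_i$ and $\ell_i^*$ onto $B_j$. Put

$$
f_i=D(\bar\ell_i,\bar\ell_i^*)-\big(\psi(\bar\ell_i^*)-\psi(\bar\ell_i)\big)\ge0,\qquad
\xi_i=|h_j(\ell_i)-h_j(\ell_i^*)|.
$$

If a peak $c$ lies between the two projections, splitting $f_i$ at $c$ gives

$$
D(c,\bar\ell_i^*)\le2f_i. \tag{6}
$$

The following quantity will control the error caused by moving the walls of block $j$:

$$
\Gamma_j=\sum_{i\in G_j}p_i\,(1+\xi_i/\lambda)\min\{\lambda,f_i\}.
$$

A *tent* on block $j$ with apex $c$ is the function $\chi_j(\ell)=\sum_{t\le\ell}\tau_t^j$. Here $\tau_t^j=|y_t-y_t^*|$ on $(\alpha_j,c]$, $\tau_t^j=-|y_t-y_t^*|$ on $(c,\beta_j]$, and $\tau_t^j=0$ elsewhere.

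**Lemma III.5.** There is an absolute constant $c_1>0$ such that every block has a tent with $|\chi_j-h_j|=O(\lambda)$ and $\sum_{i\in G_j}p_i\omega_i\ge c_1\Gamma_j$, where

$$
\omega_i=|\chi_j(\ell_i)-\chi_j(\ell_i^*)|-\big(\psi(\bar\ell_i^*)-\psi(\bar\ell_i)\big).
$$

*Proof.* Choose five peaks within $O(\lambda)$ of the $D$-midpoint of the block, at mutual distance at least $4\lambda$. Each choice of apex gives $|\chi_j-h_j|=O(\lambda)$. Hence $\omega_i\ge\xi_i-C_0\lambda$ for an absolute constant $C_0\ge1$.

Fix $i$. If the apex $c$ is not between $\bar\ell_i$ and $\bar\ell_i^*$, then $\omega_i=f_i$. If it is between them, (6) and $|\psi|\le\lambda$ give

$$
\omega_i=f_i-2\min\{D(\bar\ell_i,c),D(c,\bar\ell_i^*)\}\ge-3f_i,
$$

$$
\omega_i\ge|D(\bar\ell_i,c)-D(c,\bar\ell_i^*)|-2\lambda .
$$

Among the apexes between the projections, the last absolute value is below $4\lambda$ for at most one. Thus $\omega_i\ge\min\{\lambda,f_i\}$ for at least four of the five apexes, and $\omega_i\ge-3\min\{\lambda,f_i\}$ for all five.

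The average of $\omega_i$ over the apexes is therefore at least both $\frac15\min\{\lambda,f_i\}$ and $\xi_i-C_0\lambda$. Use the first bound when $\xi_i\le2C_0\lambda$ and the second otherwise. In either case the average is at least $c_1(1+\xi_i/\lambda)\min\{\lambda,f_i\}$. Sum with weights $p_i$ and take the best apex. ∎

Fix these tents. We now consider moving an item into or out of a block other than its own. Number the items by nondecreasing mass, and put $\hat h_j=\lfloor h_j/\lambda\rfloor$. For an option $o$ of item $i$, define

$$
v(o)=\big(w(o),\ a(o)+p_i\phi_y(\ell(o))\big).
$$

A *switch* $(i,o)$ replaces $o_i^*$ by $o$. Its vector is $v(o)-v(o_i^*)\in\mathcal V$.

- The switch *touches* block $j$ if $i\in G_j$, or $h_j(\ell(o))>0$, or $h_j(\ell_i^*)>0$. It touches at most three blocks.
- It has *color* $j$ if $i\notin G_j$ and $|\hat h_j(\ell(o))-\hat h_j(\ell_i^*)|\ge\kappa$.
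- A *circuit of color $j$* is a nonempty set of at most $k_2$ switches on distinct items whose vectors sum to zero. The switch on its last item must have color $j$, and no other switch in it may touch $j$. The *mass* of the circuit is the mass of its last item.

Put $\Theta=\Lambda^2\Xi$ and $\mu=\Theta/(\kappa\lambda)$. Pack circuits greedily as follows. Let $\mu_j$ be the total mass packed so far in color $j$. Add a circuit of color $j$ whenever it shares no item with those already packed and $\mu_j\le\mu$. When no more can be added, call block $j$ *bad* if $\Gamma_j>\Theta$ or $\mu_j>\mu$.

**Lemma III.6.** Fewer than $K$ blocks are bad.

*Proof.* Suppose that $K$ blocks are bad. We construct two balanced configurations whose mixture contradicts the definition of $\mathrm{lb}$.

*Choice of blocks.* For distinct blocks put $N_{jj'}=\sum_{i\in G_j}p_i(h_{j'}(\ell_i)+h_{j'}(\ell_i^*))$. We have $h_{j'}\le q\,e_j^y$, and a level has positive depth in at most one block. By Lemma III.3(d), $\sum_{j\ne j'}N_{jj'}=O(q\Xi)$.

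Choose a uniformly random set $\mathcal B$ of $k_1$ of the $K$ bad blocks. The expected sum of $N_{jj'}$ over pairs in $\mathcal B$ is $O((k_1/K)^2q\Xi)=O(\Lambda\Xi)$.

Call a packed circuit of color $j\in\mathcal B$ *clean* if it touches no other block of $\mathcal B$. Given $j\in\mathcal B$, it fails to be clean with probability at most $3k_2k_1/K$. By Markov's inequality and a union bound, some color in $\mathcal B$ loses more than half its mass in this way with probability at most $6k_2k_1^2/K<1/2$. We can therefore fix $\mathcal B$ so that

$$
\sum_{j\ne j'\in\mathcal B}N_{jj'}=O(\Lambda\Xi) \tag{7}
$$

and, for each $j\in\mathcal B$, the clean circuits of color $j$ have mass at least $\mu_j/2$.

*Recombination.* For $i\in G_j$ with $j\in\mathcal B$, choose $\sigma_i\in\{\pm1\}$ such that $\sigma_i(\chi_j(\ell_i)-\chi_j(\ell_i^*))\le0$. Put $W_j=\sum_{i\in G_j}\sigma_i(w(o_i)-w(o_i^*))$. The $2^{k_1}$ subset sums of the $W_j$ are integers in $[-2n^2,2n^2]$, so two of them coincide. Hence there are a nonempty $\mathcal U\subseteq\mathcal B$ and signs $s_j$ with $\sum_{j\in\mathcal U}s_jW_j=0$.

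Define configurations $z^+$ and $z^-$ as follows. For $j\in\mathcal U$, set $y^\pm=\frac12(y+y^*\pm s_j\tau^j)$ on $T_j$. An item $i\in G_j$ takes $o_i$ if $\pm s_j\sigma_i=1$, and takes $o_i^*$ otherwise. Elsewhere both configurations agree with $z^*$.

Both vectors $y^\pm$ are binary. Both configurations are balanced, by Lemma III.3(b) and the choice of signs. Moreover, $\frac12(y^++y^-)=\frac12(y^{\mathcal U}+y^*)\in Y$.

Let $\psi_j$ equal $\psi$ on $B_j$ and $0$ elsewhere. Expanding the bilinear part of the energy shows that $\mathcal E(z^+)+\mathcal E(z^-)-\mathcal E(z^{\mathcal U})-\mathcal E(z^*)$ equals

$$
\frac12\sum_{j,j'\in\mathcal U}\ \sum_{i\in G_j}p_i\Big[s_js_{j'}\sigma_i\big(\chi_{j'}(\ell_i)-\chi_{j'}(\ell_i^*)\big)+\psi_{j'}(\ell_i^*)-\psi_{j'}(\ell_i)\Big].
$$

For $j'=j$ the bracket is $-\omega_i$. For $j'\ne j$, the functions $\chi_{j'}$ and $\psi_{j'}$ are constant on $B_j$ and $1$-Lipschitz for $D$. Also $|\chi_{j'}-h_{j'}|=O(\lambda)$ and $|\psi_{j'}|\le\lambda$. So at a level $\ell$, each of the two functions differs from its value on $B_j$ by at most $h_{j'}(\ell)+O(e_j^y(\ell))$.

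By (7) and Lemma III.3(d), the terms with $j'\ne j$ total $O(\Lambda\Xi)$. Fix any $j\in\mathcal U$. Lemmas III.3(c) and III.5 now give

$$
\mathcal E(z^+)+\mathcal E(z^-)\le2\,\mathrm{opt}+O(\Lambda\Xi)-\tfrac12c_1\Gamma_j. \tag{8}
$$

*Use of the circuits.* The items of a clean circuit of color $j$ belong to no group indexed by $\mathcal B$. They therefore use their options $o_i^*$ in both $z^+$ and $z^-$. Executing the circuit in either configuration preserves balance. Furthermore,

$$
\phi_{y^\pm}-\phi_y=\pm\tfrac12\sum_{j'\in\mathcal U}s_{j'}h_{j'}+O(k_1\lambda).
$$

Let $(i,o)$ be the last switch of the circuit. The circuit's vectors sum to zero and $p_i$ is its largest item mass. Executing it in $z^\pm$ thus changes the energy by

$$
\pm\tfrac12s_jp_i\big(h_j(\ell(o))-h_j(\ell_i^*)\big)+O(k_1k_2\lambda p_i).
$$

The depth difference has absolute value at least $(\kappa-1)\lambda$. For one of the two signs the change is therefore at most $-\kappa\lambda p_i/4$.

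Execute each clean circuit of color $j$ in the configuration where it has this effect. The circuits use disjoint items, so the sum of the two energies falls by at least $\kappa\lambda\mu_j/8$. The uniform mixture of the resulting configurations has expected energy at least $\mathrm{lb}=\mathrm{opt}-\eta$. With (8), this gives

$$
\Gamma_j+\kappa\lambda\mu_j=O(\Lambda\Xi).
$$

Since $j$ is bad, the left side exceeds $\Lambda^2\Xi$. This is a contradiction for large $n$. ∎

**Lemma III.7.** With $\Lambda^{O(1)}$ guessed bits and quasi-polynomial work, one obtains a plan with reference vector $y$ and error $\Omega'=O(\Xi/\Lambda^2)$. At most $2K$ blocks are dropped, and each remaining block loses $O(M)$ cells.

*Proof.* *Predicting the options.* Scan the items outside the packed circuits in order, and keep an initially empty list $F$ of recorded switches. We identify $F$ with its list of vectors.

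At item $i$, look for a switch with two properties. Its vector must lie outside $\mathcal P(F)$. It must also have a color that is neither bad nor touched by a previously recorded switch. If such switches exist, record one of them.

While $|F|\le k_2$, the list is zero-sum-free. Otherwise a zero-sum sublist would be a circuit whose color is not bad and whose items are unpacked, and the greedy packing could have continued. By Lemma III.4, fewer than $k_2$ switches are ever recorded.

Obtain $\mathcal J'$ from $\mathcal J$ by removing the bad blocks and the blocks touched by recorded switches. At most $K+3k_2\le2K$ blocks are removed.

The algorithm guesses the following objects:

- the recorded items and their vectors;
- the set $\mathcal J'$;
- the functions $\hat h_j$, each of which has at most $2q$ jumps;
- the options $o_i^*$ of the recorded items, and of the items in the last packed circuit of each color.

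For the items whose optimal option is guessed, set $\hat o_i=o_i^*$. For any other item $i$, let $F_i$ be the part of $F$ recorded before $i$. Call two options of $i$ *far* if their values of $\hat h_j$ differ by at least $\kappa$ for some $j\in\mathcal J'\setminus\{j(i)\}$. Call $o'$ a *winner* if $v(o)-v(o')\in\mathcal P(F_i)$ for every $o$ far from $o'$. Let $\hat o_i$ be a winner if one exists, and an arbitrary option otherwise.

If $i$ is neither packed nor recorded, then $o_i^*$ is a winner by the scanning rule. Two winners cannot be far, by Lemma III.4. Hence

$$
|\hat h_j(\ell(\hat o_i))-\hat h_j(\ell_i^*)|<\kappa\qquad\text{for all }j\in\mathcal J'\setminus\{j(i)\}, \tag{9}
$$

unless $i$ belongs to a packed circuit that is not the last of its color. Call those items *exceptional*. Their total mass is at most $Lk_2\mu$.

*Moving the walls.* Choose $\theta$ uniformly from $\{M+1,\dots,2M\}$. For $j\in\mathcal J'$, take the levels of $B_j$ at distance $\theta\lambda$ from its two walls. Let the new walls be peaks within $4\lambda$ of these levels.

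The new block $B_j'$ contains every level with $h_j>(\theta+4)\lambda$ and no level with $h_j<(\theta-4)\lambda$. By regularity, it has lost $O(M)$ cells. Assign each item by the first rule that applies.

1. If $\hat h_j(\ell(\hat o_i))\ge\theta$ for some $j\in\mathcal J'\setminus\{j(i)\}$, put $i$ in $G_j'$. There is at most one such $j$.
2. If $j(i)\in\mathcal J'$ and $\ell_i\in B'_{j(i)}$, put $i$ in $G'_{j(i)}$.
3. Otherwise put $i$ in $G_0'$.

We bound the expected error of this plan in three parts.

*Exceptional items* contribute at most $\lambda Lk_2\mu=Lk_2\Theta/\kappa=O(\Xi/\Lambda^2)$.

*Borderline items* are those with $|\hat h_j(\ell_i^*)-\theta|<\kappa$ for some $j\in\mathcal J'\setminus\{j(i)\}$. An item can be borderline only if $e_{j(i)}^y(\ell_i^*)=\lambda$. By Lemma III.3(d), such items have total mass $O(\Xi/\lambda)$. Each is borderline with probability at most $2\kappa/M$. Their expected contribution is $O(\Xi\kappa/M)=O(\Xi/\Lambda^2)$.

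*For every other item*, (9) shows that rule 1 applies with block $j\ne j(i)$ exactly when $\ell_i^*\in B_j'$. In that case the item contributes nothing. If rule 1 does not apply, the item can contribute only when $j=j(i)$ lies in $\mathcal J'$ and exactly one of $\ell_i,\ell_i^*$ lies in $B_j'$. This event has probability at most $(9+\xi_i/\lambda)/M$.

When it occurs, a new wall $c$ lies between $\bar\ell_i$ and $\bar\ell_i^*$, and $c$ belongs to both $B_j'$ and $B_0'$. If $\ell_i^*\ne\bar\ell_i^*$, then $D(c,\bar\ell_i^*)\ge\lambda$. By (6), the item's contribution is therefore at most

$$
p_i\min\{\lambda,D(c,\bar\ell_i^*)\}\le2p_i\min\{\lambda,f_i\}.
$$

The expected total for these items is at most $18\sum_{j\in\mathcal J'}\Gamma_j/M\le18L\Theta/M=O(\Xi/\Lambda^6)$.

Some value of $\theta$ therefore gives $\Omega'=O(\Xi/\Lambda^2)$. The algorithm guesses this value and the new walls. ∎

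**Theorem III.8.** A chain problem of size $n$ can be solved exactly in deterministic time $\exp((\log n)^{O(1)})$.

*Proof.* We prove (1) by induction on the radius. The base case was handled in Section III-B. Otherwise, start from the initial plan and repeat the following round at most $3\Lambda+2$ times.

Apply Lemma III.3 to obtain $z$. If $z$ is not regular, guess an offending cell, copy $y$ into $\bar y$ there, and call the procedure on the same instance with radius $H-\lambda/2$. This call already gives (1). If $z$ is regular, pass to the plan of Lemma III.7.

Over all rounds, $O(\Lambda K)\le L/2$ blocks are dropped, and each block loses $O(\Lambda M)\le q/2$ cells. The plans thus remain admissible.

While $\Omega>\eta/(144\Lambda)$, we have $\Xi\le145\Lambda\Omega$, and so $\Omega'=O(\Omega/\Lambda)\le\Omega/2$. The error is an integer that starts at no more than $n^3$. If all outputs are regular, some round therefore has $\Omega\le\eta/(144\Lambda)$. In that round Lemma III.3(a) gives

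$$
\mathcal E(z)\le\mathrm{opt}+\Big(\gamma(7H/8)+\frac1{6\Lambda}\Big)\eta\le\mathrm{opt}+\gamma(H)\eta,
$$

because $\log_2(8/7)>1/6$. This proves (1). The original instance has $\eta=0$, so the call with $\bar y=0$ and $H=m$ returns an exact optimum.

It remains to bound the work, including branches with wrong guesses. Every recursive call multiplies the radius by at most $1-1/(4Lq)$, so the depth is $O(Lq\Lambda)$. Along any path, only $O(\Lambda)$ calls come from Lemma III.3. Each of these adds $O(Lq)$ counting constraints and changes an option's charge by at most $3n^2$. The other calls leave the instance unchanged. This verifies the bounds assumed in Section III-B.

Each call therefore guesses $\Lambda^{O(1)}$ bits, performs $2^{\Lambda^{O(1)}}$ operations, and makes $2^{\Lambda^{O(1)}}$ further calls. Since the depth is $\Lambda^{O(1)}$, the total work is quasi-polynomial. ∎

### D. The main theorem

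**Theorem III.9.** Consider a feasible instance of $\mathcal{OPT}$ with stage costs in $[0,1]$ and a spectral one-step measure with distortion $g$.

(a) For every $g$, an $\varepsilon$-solution can be computed deterministically in time quasi-polynomial in $|S||U|N/(\varepsilon Q_{\min})$. The bound does not depend on $g$.

(b) Suppose that $g(s)\le C_gs^\vartheta$ for constants $C_g,\vartheta>0$. Then deterministic time quasi-polynomial in $|S||U|N/\varepsilon$ suffices. Moreover, a randomized algorithm finds an $\varepsilon$-solution with probability at least $2/3$ in time

$$
(|S||U|)^{O(1)}\exp\big((\log(N/\varepsilon))^{O(1)}\big).
$$

The constants in (b) may depend on $C_g$ and $\vartheta$.

*Proof.* Take $\delta$ to be a sufficiently small constant multiple of $\varepsilon/N^2$, with $1/\delta$ an integer. Combine Lemmas III.1 and III.2 with Theorem III.8. For (a), use $\zeta=Q_{\min}$. For the deterministic part of (b), use $\zeta=1/\lceil(C_g/\delta)^{1/\vartheta}\rceil$.

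For the randomized bound we sample successor states, in the spirit of Rust [13]. Consider one one-step problem. Round the risks up to multiples of $\delta$, and keep only the cheapest option at each risk value in each menu.

The piecewise linear interpolant of $g$ at multiples of $\zeta$ is within $g(\zeta)\le\delta$ of $g$. It is the minimum of $1/\zeta$ affine functions. Choosing one of them for each risk level gives

$$
\rho(R)=\min_{\varphi\in\mathcal F}\mathbb E\varphi(R)+O(\delta).
$$

Here $\mathcal F$ consists of at most $(1/\zeta)^{1/\delta}$ functions with values in $[0,2/\zeta]$. For a given $R$, a minimizer is found level by level.

Let $T$ be an integer. Keep the states of probability at least $1/T$. Replace the remaining *light* states by $T$ independent draws from their conditional distribution, dividing their total probability equally among the draws.

Fix $\varphi$. In each of the two problems, the contributions of the light states to $(\mathbb EJ,\mathbb E\varphi(R))$ form a Minkowski sum of planar sets of diameter $O(1/(\zeta T))$. By the Shapley–Folkman lemma, this sum is within $O(1/(\zeta T))$ of its convex hull. In each unit direction, the sampled support function is an unbiased average of $T$ independent terms bounded by $3/\zeta$.

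Apply Hoeffding's inequality and a union bound over $\mathcal F$ and a net of $O(1/(\zeta\delta))$ directions. For some $T=(\zeta\delta)^{-O(1)}$, with probability at least $1/2$, the attainable sets of the two problems are within Hausdorff distance $\delta$ for every $\varphi$.

Solve the sampled problem with cost bound $C+\delta$, and take a minimizing $\varphi$ for its solution. On the event above, the original problem has a selection of cost at most $C+O(\delta)$ for which $\mathbb E\varphi(R)$ exceeds the optimal risk by at most $O(\delta)$. Since $\varphi$ is now fixed, a knapsack dynamic program finds such a selection, up to $O(\delta)$, in polynomial time.

The size of the sampled problem does not depend on $|S|$ or $|U|$. Repeat each one-step computation $O(\log(|S||U|N/\varepsilon))$ times, and keep the least risky answer within the cost bound. With probability at least $2/3$, all steps then succeed. ∎

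**Remark III.10.** The hypothesis of (b) holds whenever $\rho$ is continuous on some $L_p$ with $p<\infty$, since $g(s)$ is the risk of an indicator of probability $s$. It covers conditional value-at-risk and the Gini, dual-power, proportional-hazard and Wang distortions. Each one-step problem is solved separately, so $g$ may also depend on the stage, state and action, with common constants in (b).

## IV. Risk measures that are not spectral

We show that both axioms in Theorem II.2(a) are needed. The hidden-set method in the next proof is that of Svitkina and Fleischer [14].

**Theorem IV.1.** Consider randomized algorithms that access $\rho$ only through evaluations and return an $\varepsilon$-solution with probability at least $2/3$. There is $c_0>0$ such that, for all large multiples $n$ of $24$, they need $e^{c_0n}$ evaluations in the worst case on each of the following classes:

(a) comonotone additive coherent measures, with $\varepsilon=1/20$;

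(b) law-invariant coherent measures, with $\varepsilon=1/(40n(n+1))$.

The instances have $N=2$, two actions, $n+1$ states and $Q_{\min}=1/n$.

*Proof.* The initial state has zero stage costs and moves uniformly to one of the states $1,\dots,n$.

(a) Each of these states offers $(c,d)=(1,0)$ or $(0,1)$. For a uniformly random set $B$ of size $n/2$, put

$$
\nu_0(A)=\min\Big\{1,\frac{2|A|}n\Big\},\qquad
\nu_B(A)=\min\Big\{1,\frac2n\Big(|A\setminus B|+\min\big\{|A\cap B|,\tfrac{3n}8\big\}\Big)\Big\}.
$$

Both functions satisfy the hypotheses of Theorem II.2(c). They can differ at $A$ only if $|A\triangle B|<n/4$. For fixed $A$, this has probability at most $(n+1)e^{-n/8}$.

Let $\rho$ be the Choquet integral of $\nu_B$, and let $r_0=3/4$. Taking the second action exactly on $B$ is feasible and has cost $1/2$. An $\varepsilon$-solution takes the second action on a set $A$ with $|A|\ge0.45n$ and $\nu_B(A)\le0.8<\nu_0(A)$.

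Fix the algorithm's coins and run it against $\nu_0$. Each evaluation depends on at most $n$ level sets. To succeed against $\nu_B$, one of these sets or the output set must distinguish $\nu_B$ from $\nu_0$. With $T$ evaluations, this has probability at most $(nT+1)(n+1)e^{-n/8}$.

(b) Write $n=3k$ and $\Sigma=2n(n+1)$. State $j$ has constraint cost $z_j=j/n$, except that state $j=3s-1$ chooses $u_s\in\{\pm1\}$ and has $z_j=(2j+u_s)/(2n)$. The objective cost at state $j$ is $1-jz_j/(n+1)$. The expected cost is then $1-\bar\rho(u)/2$, where $\bar\rho(u)=\sum_j4jz_j/\Sigma$.

For $\sigma\in\{\pm1\}^k$, let $\xi$ equal $\sigma_s(-1,2,-1)$ on the $s$th triple of indices. The numbers $(4j+\xi_j)/\Sigma$ are positive and increasing, and they sum to $1$. Used as weights on the $n$ equal quantile intervals, they define a spectral measure $\rho^\sigma$. Since the $z_j$ are increasing,

$$
\rho^\sigma(z)=\bar\rho(u)+\frac{\langle\sigma,u\rangle}{n\Sigma}.
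$$

Choose $b\in\{\pm1\}^k$ uniformly, and set

$$
\rho_b=\max\{\rho^\sigma:\langle\sigma,b\rangle\le k/2\},\qquad r_0=\bar\rho(b)+\frac1{6\Sigma}.
$$

The policy $u=b$ is feasible, so an $\varepsilon$-solution $u$ has $\bar\rho(u)\ge\bar\rho(b)-2\varepsilon$. If $\langle u,b\rangle\le k/2$, taking $\sigma=u$ shows that its risk is at least $r_0+1/(6\Sigma)-2\varepsilon>r_0+\varepsilon$. Hence every $\varepsilon$-solution has $\langle u,b\rangle>k/2$.

The threshold $r_0$ takes only $O(k^2)$ values. For each of them, fix the coins and run the algorithm against $\max_\sigma\rho^\sigma$. Record its output and one maximizer $\sigma$ for each evaluation. The run against $\rho_b$ is identical, and fails, unless some recorded vector has inner product greater than $k/2$ with $b$. By Hoeffding's inequality, $T$ evaluations give success probability $O(k^2(T+1)e^{-k/8})$. ∎

For a fixed horizon, the exponent $\varepsilon^{-1/2}$ in part (b) is correct up to a factor $O(\log^2I)$. The proof controls a few tail statistics, as in minimum-norm optimization [15].

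**Proposition IV.2.** For every law-invariant coherent measure, an $\varepsilon$-solution can be computed in time $\exp(O(N\varepsilon^{-1/2}\log^2I))$, where $I=|S||U|N/(\varepsilon Q_{\min})$.

*Proof.* By Lemma III.1 it suffices to find a $2\delta$-solution of the one-step problem, with $\delta=\varepsilon/(4N^2)$. Let $R^*$ come from an optimal selection. Put $\bar F(s)=Q(R^*>s)$ and $\Pi(s)=\mathbb E(R^*-s)^+$.

Guess the following *knots*: the value $\max R^*$, the multiples of $\sqrt\delta$ in $[0,\max R^*]$, and the points where $\bar F$ drops below a power of $1+\sqrt\delta$. There are $O(\delta^{-1/2}\log(2/Q_{\min}))$ knots, and each is a multiple of $\sqrt\delta$ or a menu value. Delete all options of risk above $\max R^*$.

Run a dynamic program over the states that tracks $\mathbb EJ$ and $\mathbb E(R-s)^+$ at every knot. Round each summand down to a multiple of $\delta Q_{\min}/|S|$, and keep one selection per table entry. Return the least risky stored selection with $\mathbb EJ\le C+\delta$. This takes the stated time.

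The selection stored in the entry of $R^*$ meets this cost bound, and it satisfies $\mathbb E(R-s)^+\le\Pi(s)+\delta Q_{\min}$ at the knots. Consecutive knots are at most $\sqrt\delta$ apart, and the slope of $\Pi$ varies between them by a factor of at most $1+\sqrt\delta$. The chord of $\Pi$ therefore exceeds $\Pi(s)$ by at most $\delta\bar F(s)$. By convexity, for $0\le s<\max R^*$,

$$
\mathbb E(R-s)^+\le\Pi(s)+2\delta\bar F(s)\le\Pi(s-2\delta).
$$

The same inequality is immediate for all other $s$. Theorem II.2(b) now gives $\rho(R)\le\rho(R^*)+2\delta$. ∎

## V. Conclusion

With additive slack in cost and risk, the exponential search in risk-constrained dynamic programming can be replaced by a quasi-polynomial computation for every spectral measure. For general distortions the bound also depends on $Q_{\min}$, and for Hölder continuous distortions it does not. In the oracle model, removing either law invariance or comonotone additivity makes such a bound impossible.

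Two questions remain open. The first is whether spectral constraints admit a fully polynomial scheme. The second is whether a simpler version of the block refinement in Section III can be made practical.
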